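# A Short Proof of Metric Subregularity for Constrained Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained Lasso selects variables while enforcing linear relations among the regression coefficients. Deng and So (2019) derive the fast local convergence of an augmented Lagrangian method for this model from a metric subregularity theorem. We give a short, self-contained proof of that theorem. It examines the solution of a perturbed problem that lies farthest from the optimal set, and so reduces the required estimate to the injectivity of a linear map. Neither Hoffman's bound nor Robinson's theorem on polyhedral mappings is used or reproved. The argument allows multiple solutions, needs no rank assumption, and yields an explicit modulus.

## 1. Introduction

The Lasso (Tibshirani, 1996) is a standard tool for variable selection. When the coefficients are known to satisfy linear equations, one solves instead

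$$
\min_x\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1\quad\text{s.t.}\quad Bx=d, \tag{P}
$$

with $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$ and $\lambda>0$. Regression on compositional data (Lin et al., 2014) is one instance, and the generalized Lasso provides others (Gaines et al., 2018).

Deng and So (2019) apply an inexact augmented Lagrangian method (ALM) to the dual of (P). Their main theorem (Theorem 1 there) states that the subdifferential of the constrained objective is metrically subregular at every solution. In other words, near a solution the distance to the optimal set is at most a constant times the norm of any subgradient. The difficulty is that $A$ may have a large kernel, so the objective need not be strongly convex and the optimal set need not be a point.

**Our contributions.** We prove this theorem from the definitions, using three observations.

(a) The points that share a subgradient $\xi$ are the minimizers of the objective tilted by $\xi$. It suffices to treat one that is farthest from the optimal set.

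(b) If ties are broken by the Euclidean norm, then $A$ is injective on the feasible directions supported where this point is nonzero.

(c) As $\xi\to0$, a subsequence of these points keeps one sign vector and converges to a solution. Subtracting two linear stationarity equations then gives the bound.

For completeness we also deduce the convergence rate of the ALM. The inner Newton solver of Deng and So is analyzed independently of this theorem, and we do not revisit it.

## 2. Related work

The proof of Deng and So runs parallel to that of Cui et al. (2016, Theorem 3.1). It converts subregularity into quadratic growth (Aragón Artacho and Geoffroy, 2008). Using a multiplier and the invariance of $Ax$ over solutions (Luo and Tseng, 1992), it writes the optimal set as an intersection of three sets. It then combines bounded linear regularity (Bauschke et al., 1999), the bound of Hoffman (1952), and subregularity of the subdifferential of the penalty (Zhou and So, 2017).

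The shortest earlier route we know goes through polyhedral mappings. The objective is convex and piecewise linear-quadratic, so the graph of its subdifferential is a finite union of polyhedra (Rockafellar and Wets, 1998, Proposition 12.30). The theorem of Robinson (1981) then applies; see Li et al. (2018) and Bello-Cruz et al. (2018). This is brief to cite, but the cited results contain the difficulty. A complete version must decompose the graph, prove Hoffman's bound, apply it to each piece, and discard the pieces that do not reach the zero subgradient. Quantitative results for the Lasso are likewise phrased through Hoffman constants (Bolte et al., 2017; Chaudhry et al., 2026). Our proof keeps only the last of these four steps, as a pigeonhole argument on signs. It never bounds the distance to a system of inequalities by a residual, because the solution used for comparison arises as a limit of minimizers.

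The ingredients have clear precedents. Lasso solutions with linearly independent active columns are classical (see Tibshirani, 2013), and Dupuis and Vaiter (2019) characterize the extreme solutions by an algebraic test. Reduction to extreme points is a familiar device in the stability theory of polyhedra (Walkup and Wets, 1969; Camacho et al., 2025). Singular values of active submatrices appear in the sensitivity bounds of Berk et al. (2023), under conditions that make the solution unique. What we add is the combination of these ideas into a direct proof, which we have not seen elsewhere.

## 3. Problem formulation and the augmented Lagrangian method

Throughout, the system $Bx=d$ is assumed to have a solution, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Optimality conditions and dual problem

Put $h(u)=\frac12\|u-b\|^2$ and $p(x)=\lambda\|x\|_1$. Let $F(x)=h(Ax)+p(x)$ if $Bx=d$, and $F(x)=+\infty$ otherwise. For $\xi\in\mathbb R^n$, define

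$$
F_\xi(x)=F(x)-\langle\xi,x\rangle,\qquad S(\xi)=\operatorname{argmin}F_\xi .
$$

The optimal set $S=S(0)$ is nonempty, compact and convex, since $F$ is proper, closed, convex and coercive. By the definition of a subgradient,

$$
\xi\in\partial F(x)\iff x\in S(\xi). \tag{1}
$$

For $z=(u,v,w)$, write $r(z)=A^Tu-B^Tv+w$. The dual of (P) is

$$
\min_z\ g(z):=h^*(u)-\langle v,d\rangle+p^*(w)\quad\text{s.t.}\quad r(z)=0, \tag{D}
$$

where $h^*$ and $p^*$ are the convex conjugates. We denote its optimal value by $\bar g$ and its Lagrangian by $l(z;x)=g(z)-\langle x,r(z)\rangle$. Minimizing separately over $u$, $v$ and $w$ gives

$$
\phi(x):=\inf_z l(z;x)=-F(x). \tag{2}
$$

Hence the mapping $\mathcal T_\phi$ of Deng and So is $\partial F$ up to sign, and the sign does not affect subregularity for $0$.

### 3.2 The augmented Lagrangian method

Fix $x^0$ and penalty parameters $0<\sigma_k\uparrow\sigma_\infty\le\infty$. Iteration $k$ computes

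$$
z^{k+1}\approx\operatorname*{argmin}_z\Big\{\Theta_k(z):=l(z;x^k)+\frac{\sigma_k}{2}\|r(z)\|^2\Big\},\qquad x^{k+1}=x^k-\sigma_k r(z^{k+1}).
$$

The accuracy of the first step is measured by the criteria of Rockafellar (1976), in which $\varepsilon_k,\zeta_k\ge0$ are summable:

$$
\Theta_k(z^{k+1})-\inf\Theta_k\le\varepsilon_k^2/(2\sigma_k), \tag{A}
$$

$$
\Theta_k(z^{k+1})-\inf\Theta_k\le\zeta_k^2\|x^{k+1}-x^k\|^2/(2\sigma_k). \tag{B}
$$

## 4. Convergence analysis

We state the subregularity theorem first and its algorithmic consequence second. Both are proved in Appendix A.

### 4.1 Metric subregularity

**Definition 1.** Let $\mathcal T:\mathbb R^n\rightrightarrows\mathbb R^n$ and $0\in\mathcal T(\bar x)$. We call $\mathcal T$ *metrically subregular* at $\bar x$ for $0$ with modulus $\kappa\ge0$ if, for some neighborhoods $\mathcal E_1$ of $\bar x$ and $\mathcal E_2$ of $0$,

$$
\operatorname{dist}(x,\mathcal T^{-1}(0))\le\kappa\|\xi\|\qquad\text{for all }x\in\mathcal E_1,\ \xi\in\mathcal T(x)\cap\mathcal E_2 .
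$$

For $I\subseteq\{1,\dots,n\}$, consider the subspace

$$
L_I=\{q\in\mathbb R^n:\ Bq=0,\ q_i=0\text{ for }i\notin I\}.
$$

Call $I$ *independent* if $A$ is injective on $L_I$. Equivalently, the columns of $\begin{bmatrix}A\\B\end{bmatrix}$ indexed by $I$ are linearly independent. From now on, $\kappa$ is the least nonnegative number such that

$$
\|q\|^2\le\kappa\|Aq\|^2\qquad\text{for all independent }I\text{ and all }q\in L_I. \tag{3}
$$

It is finite because an injective linear map on a finite-dimensional space is bounded below, and there are finitely many sets $I$.

**Theorem 1.** *There is $\delta>0$ such that*

$$
\operatorname{dist}(x,S)\le\kappa\|\xi\|\qquad\text{whenever }\xi\in\partial F(x)\text{ and }\|\xi\|\le\delta. \tag{4}
$$

*In particular, $\mathcal T_\phi$ is metrically subregular at every $\bar x\in S$ for $0$, with modulus $\kappa$ and $\mathcal E_1=\mathbb R^n$.*

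**Remark 1.** Deng and So assume that a KKT point exists, which implies that $Bx=d$ is solvable. Theorem 1 therefore contains their Theorem 1. The modulus $\kappa$ depends only on $A$ and $B$. The radius $\delta$ may depend on all the data, and the proof does not estimate it.

### 4.2 Convergence of the augmented Lagrangian method

Write $D_k=\operatorname{dist}(x^k,S)$.

**Theorem 2.** *Under (A), the sequence $\{x^k\}$ converges to a point $x^\infty\in S$. If (B) also holds, then for all large $k$,*

$$
D_{k+1}\le\rho_kD_k,\qquad \|r(z^{k+1})\|\le\varsigma_kD_k,\qquad g(z^{k+1})-\bar g\le\varsigma_k'D_k,
$$

*where*

$$
\rho_k=\frac{\kappa}{\sqrt{\kappa^2+\sigma_k^2}}+\frac{\zeta_k}{1-\zeta_k},\qquad
\varsigma_k=\frac1{\sigma_k(1-\zeta_k)},
$$

$$
\varsigma_k'=\frac{\varsigma_k}{2}\Big(\zeta_k^2\|x^{k+1}-x^k\|+\|x^{k+1}\|+\|x^k\|\Big).
$$

*Any modulus of subregularity at $x^\infty$ may be used in place of $\kappa$.*

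**Remark 2.** Thus $D_k\to0$ linearly, and superlinearly if $\sigma_\infty=\infty$. These estimates imply Theorem 3 of Deng and So. In making the comparison, we read the factor printed there as $(1-\zeta_k^{-1})$ as $(1-\zeta_k)^{-1}$, in agreement with Li et al. (2018).

## 5. Conclusion

Metric subregularity for the constrained Lasso needs to be checked only at a farthest solution of each tilted problem. At such a point the quadratic loss is positive definite on the feasible directions within the support, and the bound follows by linear algebra. This removes polyhedral error bound theory from the analysis of the ALM and expresses its local rate through restricted singular values of $A$.

## A. Proofs

### A.1 Proof of metric subregularity

**Proof of Theorem 1.** Suppose that no $\delta$ works. By (1), there are $\xi^j\to0$ with $\|\xi^j\|\le\lambda/2$ such that $S(\xi^j)$ contains a point at distance more than $\kappa\|\xi^j\|$ from $S$. The sets $S(\xi^j)$ are closed. They lie in one ball, because for a fixed feasible $a$ and any $x\in S(\xi^j)$,

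$$
\tfrac\lambda2\|x\|\le F_{\xi^j}(x)\le F_{\xi^j}(a)\le F(a)+\tfrac\lambda2\|a\|.
$$

Among the points of $S(\xi^j)$ farthest from $S$, let $x^j$ be one of largest Euclidean norm. Pass to a subsequence along which all $x^j$ have the same sign vector $\gamma\in\{-1,0,1\}^n$, with support $I$, and $x^j\to y$. Then $y$ is feasible and vanishes outside $I$, so $x^j-y\in L_I$. Taking limits in $F_{\xi^j}(x^j)\le F_{\xi^j}(x)$ for each feasible $x$ shows that $y\in S$.

For $q\in L_I$ and small $|t|$, the point $x^j+tq$ is feasible and has sign vector $\gamma$. Hence

$$
F_{\xi^j}(x^j+tq)-F_{\xi^j}(x^j)=t\,\langle A^T(Ax^j-b)+\lambda\gamma-\xi^j,\ q\rangle+\tfrac{t^2}{2}\|Aq\|^2. \tag{5}
$$

Since $x^j$ is a minimizer, the coefficient of $t$ vanishes:

$$
\langle A^T(Ax^j-b)+\lambda\gamma,\ q\rangle=\langle\xi^j,q\rangle\qquad\text{for all }q\in L_I. \tag{6}
$$

The set $I$ is independent. Indeed, if $q\in L_I$ and $Aq=0$, then (5) and (6) put both points $x^j\pm tq$ in $S(\xi^j)$ for small $t>0$. Their midpoint is farthest from $S$ and $\operatorname{dist}(\cdot,S)$ is convex, so both are farthest as well. Their squared norms average to $\|x^j\|^2+t^2\|q\|^2$, and the choice of $x^j$ forces $q=0$.

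Now subtract from (6) its limit as $j\to\infty$. This gives $\langle A(x^j-y),Aq\rangle=\langle\xi^j,q\rangle$ for all $q\in L_I$. Taking $q=x^j-y$ and using (3), we get

$$
\|q\|^2\le\kappa\|Aq\|^2=\kappa\langle\xi^j,q\rangle\le\kappa\|\xi^j\|\,\|q\|.
$$

Thus $\operatorname{dist}(x^j,S)\le\|q\|\le\kappa\|\xi^j\|$, a contradiction. ∎

**Remark 3.** The constant in (4) cannot be lowered in general. Suppose that $A$ is injective on $\ker B\ne\{0\}$ and that the unique solution $\bar x$ has no zero entry. Let $q$ minimize $\|Aq\|$ over the unit vectors of $\ker B$. Then $\langle Aq,Aq'\rangle=\langle q,q'\rangle/\kappa$ for all $q'\in\ker B$. It follows that $\bar x+tq\in S(tq/\kappa)$ for small $|t|$, and equality holds in (4).

**Remark 4.** The unpenalized case $\lambda=0$ needs only the last step of the proof. Here $S$ is a translate of $N=\ker A\cap\ker B$. Given $x\in S(\xi)$, let $y$ be its projection onto $S$ and put $q=x-y$. Stationarity at $x$ and at $y$ gives $\|Aq\|^2=\langle\xi,q\rangle$. Since $q$ lies in $\ker B\cap N^\perp$, where $A$ is injective, subregularity follows as before.

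### A.2 Proof of convergence of the augmented Lagrangian method

This is the standard proximal point argument of Rockafellar (1976) and Luque (1984). Besides Theorem 1, it uses the sum rule: subdifferentials of proper convex functions add when all but one of the functions are finite everywhere (Rockafellar, 1970, Theorem 23.8).

**Proof of Theorem 2.** Let $y^k$ minimize $F+\frac1{2\sigma_k}\|\cdot-x^k\|^2$, with minimum value $\mu_k$. Then $\xi^k:=(x^k-y^k)/\sigma_k\in\partial F(y^k)$. Expanding the square shows that, for all $z$ and $x$,

$$
\Theta_k(z)=l(z;x)+\frac{\|x-x^k+\sigma_kr(z)\|^2-\|x-x^k\|^2}{2\sigma_k}. \tag{7}
$$

By the sum rule, $\xi^k=r(\hat z)$ for some $\hat z=(Ay^k-b,v,w)$ with $w\in\partial p(y^k)$. Fenchel's equality gives $l(\hat z;y^k)=-F(y^k)$, while (2) gives $l(z^{k+1};y^k)\ge-F(y^k)$. Hence (7) at $x=y^k$ yields $\Theta_k(\hat z)=-\mu_k$ and $\Theta_k(z^{k+1})\ge-\mu_k+\|x^{k+1}-y^k\|^2/(2\sigma_k)$. Therefore

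$$
\|x^{k+1}-y^k\|^2\le2\sigma_k\big(\Theta_k(z^{k+1})-\inf\Theta_k\big). \tag{8}
$$

For $\bar x\in S$ we have $\langle\xi^k,y^k-\bar x\rangle\ge F(y^k)-F(\bar x)\ge0$, so

$$
\|x^k-y^k\|^2+\|y^k-\bar x\|^2\le\|x^k-\bar x\|^2. \tag{9}
$$

Under (A), inequalities (8) and (9) give

$$
\|x^{k+1}-\bar x\|-\varepsilon_k\le\|y^k-\bar x\|\le\|x^k-\bar x\|.
$$

As $\sum_k\varepsilon_k<\infty$, the sequences $\|x^k-\bar x\|$ and $\|y^k-\bar x\|$ converge to the same finite limit. By (9), $x^k-y^k\to0$, and so $\xi^k\to0$. Theorem 1 now gives, for large $k$,

$$
\operatorname{dist}(y^k,S)\le\kappa\|x^k-y^k\|/\sigma_k. \tag{10}
$$

Thus $D_k\to0$, and the bounded sequence $\{x^k\}$ has a cluster point $x^\infty\in S$. Choosing $\bar x=x^\infty$ above shows that $x^k\to x^\infty$. Since $y^k\to x^\infty$ too, (10) eventually holds with any modulus of subregularity at $x^\infty$.

Next take $\bar x$ in (9) to be the projection of $x^k$ onto $S$. Together with (10), this gives

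$$
\|x^k-y^k\|\le D_k,\qquad \operatorname{dist}(y^k,S)\le\frac{\kappa}{\sqrt{\kappa^2+\sigma_k^2}}\,D_k.
$$

Under (B), inequality (8) gives $\|x^{k+1}-y^k\|\le\zeta_k\|x^{k+1}-x^k\|$. Once $\zeta_k<1$, the triangle inequality then yields

$$
\|x^{k+1}-x^k\|\le D_k/(1-\zeta_k). \tag{11}
$$

The first estimate follows from $D_{k+1}\le\operatorname{dist}(y^k,S)+\|x^{k+1}-y^k\|$. The second follows from (11) and $r(z^{k+1})=(x^k-x^{k+1})/\sigma_k$.

Finally, $\inf\Theta_k\le\bar g$ because $\Theta_k=g$ on the feasible set of (D). Using (7) at $x=0$ and $z=z^{k+1}$, followed by (B), we obtain

$$
g(z^{k+1})-\bar g\le\frac{\zeta_k^2\|x^{k+1}-x^k\|^2+\|x^k\|^2-\|x^{k+1}\|^2}{2\sigma_k}.
$$

Since $\|x^k\|^2-\|x^{k+1}\|^2\le\|x^{k+1}-x^k\|\,(\|x^k\|+\|x^{k+1}\|)$, the third estimate follows from (11). ∎
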